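# Worst-Case Accuracy of Parametric Categorization Models

Claude

*Autonomous unpublished manuscript*

Parametric models of categorization summarize each category by a few moments and then respond as if a particular family of probability density functions (pdfs) were correct. This article asks how low accuracy can fall when the moments are right but the family is wrong. The tasks have two equally likely categories, and responding is deterministic. With symmetric unimodal categories, the worst-case accuracy of the classifier that assumes normality is 1/4 on one stimulus dimension and 0 on two or more. With log-concave categories there is a guarantee that does not depend on dimension. It follows from a sharp extension of Grünbaum's inequality: Under any log-concave pdf, a polynomial of degree at most $d$ equals or exceeds its mean with probability at least $e^{-z}$, where $z$ is the largest zero of a Laguerre polynomial determined by $d$. For quadratics the constant is $e^{-2}$. If one of two log-concave categories is at least as variable as the other in every direction, the worst-case accuracy of the normal classifier, over all dimensions, is exactly $(e^{-1}+e^{-2})/2\approx .252$. Without this ordering, the worst case is shown only to lie between $e^{-2}$ and that value.

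---

A subject who must learn two categories can try to estimate their pdfs in full, or can estimate a few parameters and supply the rest by assumption. Ashby and Alfonso-Reese (1995) showed that this choice separates the major models of categorization. Most exemplar models are of the first kind. The prototype model and the general linear and quadratic classifiers are of the second, and each is equivalent to a classifier that assumes normal distributions.

Their Theorems 1 and 3 imply that a parametric classifier with consistent parameter estimates eventually agrees with the optimal classifier, provided that it assumes the correct family. They also reviewed two reasons for choosing the normal family. First, natural categories often share its qualitative properties: They have many exemplars, vary continuously, overlap, and are symmetric about a prototype (Ashby, 1992). Second, the normal pdf has maximum entropy among those with given means and covariances (Myung, 1994).

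Neither reason implies that a category is actually normal. It is therefore natural to ask how much of the guarantee survives when the correct family is replaced by a qualitative assumption about shape. Non-normality has long been known to reduce the accuracy of linear and quadratic classifiers (Lachenbruch, Sneeringer, & Revo, 1973; for elliptical categories, see Zabolotnii, 2026). With no assumption about shape, Fisher's linear rule can be wrong on almost every trial (Devroye, Györfi, & Lugosi, 1996, Chap. 4). The aim here is to find exact worst cases under the assumptions that make parametric classification seem reasonable.

The first section defines the classifiers. The second shows that symmetry and unimodality give no protection on two or more dimensions. The third states the main inequality and derives sharp guarantees for log-concave categories and decision bounds of every degree. The fourth specializes to the classifier that assumes normality, and the last discusses what remains open.

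## PARAMETRIC CLASSIFIERS

Stimuli are points $\mathbf x$ in an $m$-dimensional space. Categories $A$ and $B$ have equal baserates and pdfs $f_A$ and $f_B$. Every moment that a classifier uses is assumed to be finite. Table 1 lists the main notation.

**TABLE 1. Principal Notation**

| Symbol | Description |
|---|---|
| $m$ | number of stimulus dimensions |
| $f_J,\ \tilde f_J$ | true and fitted pdfs of category $J$ |
| $E_J,\ \Sigma_J$ | expectation and covariance matrix under $f_J$ |
| $Q,\ d$ | discriminant function and upper bound on its degree |
| $L$ | Laguerre polynomial associated with $d$ |
| $z_1<\dots<z_n$ | zeros of $L$ |
| $\gamma_d$ | the constant $e^{-z_n}$ |
| $\xi$ | random variable with pdf $e^{-x}$, $x>0$ |

DEFINITION 1. A *classifier of order $d$* has a discriminant function $Q$ that is a polynomial of degree at most $d$. It responds $A$ if $Q(\mathbf x)>0$, responds $B$ if $Q(\mathbf x)<0$, and guesses otherwise. Its *accuracy on category $J$* is the probability of a correct response to a stimulus drawn from $f_J$. Its *accuracy* is the average of these two probabilities. The classifier is *mean separating* if

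$$E_AQ\ \ge\ 0\ \ge\ E_BQ. \tag{1}$$

Equation (1) requires only that the evidence point the right way on average. The following classifiers all meet this requirement.

DEFINITION 2. (a) A *prototype classifier of order $d$* describes each stimulus by a vector of features $\mathbf F(\mathbf x)$, each a polynomial of degree at most $d$. It uses $Q=|\mathbf F-E_B\mathbf F|^2-|\mathbf F-E_A\mathbf F|^2$.

(b) The *normal classifier* uses $Q=\log(\tilde f_A/\tilde f_B)$, where $\tilde f_J$ is the normal pdf with the same mean and covariance matrix as $f_J$. It has order 2.

(c) For stimuli confined to the unit cube, the *maximum entropy classifier of order $d$* uses $Q=\log(\tilde f_A/\tilde f_B)$, where $\tilde f_J$ has maximum entropy among pdfs on the cube that share the moments of $f_J$ up to order $d$.

In part (c), $\tilde f_J$ exists. It is the unique pdf on the cube that has those moments and whose logarithm is a polynomial of degree at most $d$ (see Barndorff-Nielsen, 1978, Chap. 9).

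LEMMA 1. *Each classifier in Definition 2 is mean separating.*

*Proof.* This and all later proofs appear in the Appendix.

Definition 2 uses the true moments, so it describes a highly practiced subject. Suppose, for example, that a subject assumes normality and estimates the parameters consistently. The estimated discriminant then converges in probability to $Q(\mathbf x)$ at every $\mathbf x$. A nonzero polynomial vanishes with probability 0, so expected accuracy converges to that of the normal classifier unless $Q$ is identically zero. Further training will not remove the failures described below.

## SYMMETRIC UNIMODAL CATEGORIES

DEFINITION 3. A pdf $f$ is *symmetric* if $f(\boldsymbol\mu+\mathbf x)=f(\boldsymbol\mu-\mathbf x)$ for some $\boldsymbol\mu$ and all $\mathbf x$. It is *unimodal* if every set $\{\mathbf x:f(\mathbf x)\ge c\}$ is convex.

THEOREM 1. *Consider tasks in which both category pdfs are symmetric and unimodal.*

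(a) *If $m=1$, the infimum of the accuracy of the normal classifier is $1/4$.*

(b) *If $m\ge2$, then for every $\varepsilon>0$ there is such a task in which the normal classifier has accuracy below $\varepsilon$ and the optimal classifier has accuracy above $1-\varepsilon$. Both pdfs can be chosen to be continuous and positive everywhere, with finite moments of all orders and with concentric ellipsoids as their contours of equal likelihood.*

In the example for part (b), the inner contours of category $A$ are elongated horizontally and the outer contours are elongated vertically. Category $B$ has the reverse pattern. Most exemplars lie on the inner contours, but the outer contours determine the variances. The normal classifier therefore finds a nearly perfect decision bound and assigns the responses to the wrong sides of it.

These categories have all four of the qualitative properties listed in the introduction. Any guarantee must rest on something more.

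## LOG-CONCAVE CATEGORIES

DEFINITION 4. A pdf $f$ is *log-concave* if $\log f$ is concave, with the value $-\infty$ allowed.

This assumption lies between normality and unimodality, on the continuum from parametric to nonparametric assumptions that Ashby and Alfonso-Reese (1995) described. It covers the normal, exponential, Laplace, and logistic distributions. It also covers every uniform distribution on a convex region, and so accommodates the proposal that natural categories are convex (Gärdenfors, 2000).

By Eq. (1), the accuracy of a mean-separating classifier is controlled by how seldom a polynomial can reach its own mean. The answer involves the Laguerre polynomials $L_n^{(\alpha)}$, which are orthogonal with respect to the weight $x^\alpha e^{-x}$ on $(0,\infty)$.

DEFINITION 5. Write the integer $d\ge1$ as $d=2n-1+\alpha$, with $\alpha=0$ or $1$. Let $z_1<\dots<z_n$ be the zeros of $L=L_n^{(\alpha)}$, and define $\gamma_d=e^{-z_n}$.

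THEOREM 2. *Let $\mathbf X$ have a log-concave pdf in any number of dimensions, and let $Q$ be a polynomial of degree at most $d$. Then*

$$P[\,Q(\mathbf X)\ge EQ(\mathbf X)\,]\ \ge\ \gamma_d. \tag{2}$$

*Equality holds when $\mathbf X$ is the exponential variable $\xi$ and $Q$ is*

$$q^*(x)=\frac{x^\alpha L(x)^2}{x-z_n}. \tag{3}$$

Table 2 gives the first four constants. Because $z_n/n\to4$ (Szegő, 1975), $\gamma_d=e^{-(2+o(1))d}$ for large $d$.

**TABLE 2. The Sharp Constants of Theorem 2**

| $d$ | $L$, up to a constant factor | $z_n$ | $\gamma_d$ |
|---|---|---|---|
| 1 | $x-1$ | $1$ | .368 |
| 2 | $x-2$ | $2$ | .135 |
| 3 | $x^2-4x+2$ | $2+\sqrt2$ | .0329 |
| 4 | $x^2-6x+6$ | $3+\sqrt3$ | .00881 |

The case $d=1$ is the inequality of Grünbaum (1960), in the log-concave form given by Caplin and Nalebuff (1991). For higher degrees, a bound of the form $c^d$ follows from known comparisons between the moments of a polynomial (Bobkov, 2000; Carbery & Wright, 2001; Nazarov, Sodin, & Volberg, 2003; see also Arutyunyan & Kosov, 2018). That argument centers $Q$ and uses $P(Q\ge0)\ge[E\max(Q,0)]^2/EQ^2$. It cannot give the exact constant. For example, when $Q=\xi(\xi-2)$ the right side is $2e^{-4}\approx.037$, whereas $\gamma_2\approx.135$. To my knowledge, the exact constant was not previously known for any $d\ge2$.

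The proof has three stages. The first reduces the problem to one dimension, by the localization lemma of Lovász and Simonovits (1993). The second writes a log-concave variable as a concave function of $\xi$, a standard device in reliability theory (Barlow & Proschan, 1965; van Zwet, 1964). The key observation is that, on suitably chosen intervals, the roots of the polynomial can be carried through this function without making its mean negative. The third stage solves the exponential case with a moving family of quadrature rules. Such families are classical (Karlin & Studden, 1966). Quadrature arguments were applied to the sign sets of zero-mean polynomials, for fixed measures on a circle or an interval, by Babenko (1984) and by Arestov and Raevskaya (1997).

The next result translates Theorem 2 into a statement about categorization.

THEOREM 3. *Consider tasks in which both category pdfs are log-concave.*

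(a) *Every mean-separating classifier of order $d$ has accuracy at least $\gamma_d$ on each category.*

(b) *For every $m\ge2$ and $\varepsilon>0$, there is such a task in which some prototype classifier of order $d$ has accuracy below $\gamma_d+\varepsilon$ on both categories, although the optimal classifier has accuracy above $1-\varepsilon$.*

(c) *For every $m\ge1$ and $\varepsilon>0$, there is such a task on the unit cube in which the maximum entropy classifier of order $d$ has accuracy below $\gamma_d+\varepsilon$ on category $A$.*

Thus $\gamma_d$ is the exact guarantee for the class of mean-separating classifiers, and it decays exponentially as the permitted decision bounds become more flexible. Part (c) shows that maximum entropy inference does not improve the guarantee for an individual category. It says nothing about overall accuracy, since the two categories used in its proof are nearly identical.

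## THE NORMAL CLASSIFIER

The normal classifier cannot choose its features freely, so its overall accuracy needs a separate analysis. Call the covariance matrices *ordered* if $\Sigma_A-\Sigma_B$ is positive or negative semidefinite. This means that one category is at least as variable as the other in every direction. The condition always holds when $m=1$, and it holds whenever the matrices are proportional.

THEOREM 4. *Consider the normal classifier in tasks where both category pdfs are log-concave.*

(a) *Its accuracy is at least $e^{-2}$.*

(b) *If the covariance matrices are ordered, its accuracy is at least*

$$\tfrac12\,(e^{-1}+e^{-2})\approx .252. \tag{4}$$

(c) *For every $\varepsilon>0$, there is a number of dimensions and a task with ordered covariance matrices in which its accuracy is within $\varepsilon$ of Eq. (4), although the optimal classifier has accuracy above $1-\varepsilon$.*

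(d) *The pdfs in part (c) can also be made symmetric if Eq. (4) is replaced by $\frac12(e^{-1}+e^{-\sqrt2})\approx.305$.*

The two terms in Eq. (4) have different sources. The less variable category receives a convex response region, which holds at least a proportion $e^{-1}$ of its exemplars. The more variable category receives the complement, which may hold as little as $e^{-2}$. Part (c) shows that both extremes can be approached in the same task.

## DISCUSSION

The agreement between parametric and optimal classification that Ashby and Alfonso-Reese (1995) established depends heavily on assuming the correct family. Symmetry and unimodality cannot replace that assumption, even when every contour is an ellipsoid. Log-concavity gives a positive floor in any number of dimensions, but the floor is below chance, and adding symmetry does not raise it to chance.

The examples also bear on their proposal to ask first whether human categorization is parametric. In the tasks of Theorem 1(b), a practiced subject who assumes normality and estimates moments consistently should be wrong on most trials. A subject who applies the likelihood ratio rule to consistent nonparametric estimates should be right on most trials. The two predictions lie on opposite sides of chance. The examples are extreme, however. Those of Theorem 1 depend on rare exemplars, and those of Theorem 4 use many dimensions and small differences between covariance matrices. Both could require very long training.

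Two questions about overall accuracy with log-concave categories remain open. For the normal classifier with unordered covariance matrices, Theorem 4 places the infimum over all dimensions between .135 and .252 but does not determine it. For the maximum entropy classifier, Theorem 3 determines the worst case on one category but gives only a lower bound on the average of the two.

## APPENDIX

Two standard facts are used repeatedly. Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973), and a log-concave pdf has finite moments of all orders.

*Proof of Lemma 1.* For a prototype classifier, $E_AQ=-E_BQ=|E_A\mathbf F-E_B\mathbf F|^2$. For the other two classifiers, $Q$ has the same mean under $f_J$ as under $\tilde f_J$, because the relevant moments agree. Hence $E_AQ=\int\tilde f_A\log(\tilde f_A/\tilde f_B)\ge0$ by Jensen's inequality. Similarly, $E_BQ\le0$. ∎

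The next lemma is used to construct examples.

LEMMA A1. *Let $\mathbf X_A$ and $\mathbf X_B$ have pdfs with mean $\mathbf 0$ and covariance matrix $I$. Let $Q_0$ be a nonzero polynomial of degree at most 2 with $EQ_0(\mathbf X_A)=0$. Then there are invertible affine maps $H_h$, tending to the identity as $h\downarrow0$, such that the accuracy of the normal classifier for the categories $\mathbf X_A$ and $H_h\mathbf X_B$ tends to*

$$\tfrac12P[Q_0(\mathbf X_A)>0]+\tfrac12P[Q_0(\mathbf X_B)<0]. \tag{A-1}$$

*If $Q_0$ is convex, the covariance matrices of these categories are ordered.*

*Proof.* Let $\phi$ be the standard normal pdf. For small $h$, the function $\phi e^{-hQ_0}/Z_h$, with normalizing constant $Z_h$, is a normal pdf. Its mean $\boldsymbol\mu_h$ tends to $\mathbf 0$, and its covariance matrix is $\Sigma_h=(I+h\nabla^2Q_0)^{-1}$. If $Q_0$ is convex, $I-\Sigma_h$ is positive semidefinite.

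Put $H_h\mathbf x=\boldsymbol\mu_h+\Sigma_h^{1/2}\mathbf x$. The fitted pdfs are then $\phi$ and $\phi e^{-hQ_0}/Z_h$, so the discriminant is $hQ_0+\log Z_h$. Since $\int Q_0\phi=0$, we have $\log Z_h=O(h^2)$. Divide the discriminant by $h$ and let $h\downarrow0$. Equation (A-1) follows because $Q_0(\mathbf X_J)\neq0$ with probability 1. ∎

*Proof of Theorem 1.* Let $\log S$ be normal with mean $-\tau^2$ and variance $\tau^2$. Then $ES^2=1$ and $ES^4=e^{4\tau^2}$, and $S\to0$ in probability as $\tau\to\infty$.

*Part (a).* Relabel and rescale so that $A$ has mean 0 and variance 1, and $B$ has variance at least 1. Then $Q$ is concave. It suffices for the lower bound to show that accuracy on $A$ is at least $1/2$.

If $Q$ is affine, then $Q(0)=E_AQ\ge0$, and the claim follows from symmetry. Otherwise, let $-c<0$ be the leading coefficient of $Q$. Since $Q(0)-c=E_AQ\ge0$, we have $Q(x)=c(x+a)(b-x)$ with $a,b>0$ and $ab\ge1$. By reflection, assume $a\le b$. With $s=\min(a,1)$, the response region for $A$ contains $(-s,1/s)$.

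Gauss's inequality (see Pukelsheim, 1994) states that a unimodal variable with mode 0 and $EX^2=1$ satisfies $P(|X|<t)\ge t/\sqrt3$ for $0<t\le2/\sqrt3$, and $P(|X|\ge t)\le4/(9t^2)$ for all $t>0$. By symmetry, accuracy on $A$ is therefore at least

$$\frac12\left(\frac{s}{\sqrt3}+1-\frac{4s^2}{9}\right)\ge\frac12 .$$

To approach $1/4$, let $X_A$ be standard normal, and let $X_B$ be $S$ times an independent standard normal variable. Both are symmetric and unimodal, with variance 1. Apply Lemma A1 with $Q_0(x)=(x+a)(1/a-x)$. As $\tau\to\infty$, Eq. (A-1) tends to $\frac12P(-a<X_A<1/a)$. This tends to $1/4$ as $a\downarrow0$.

*Part (b).* Let $\mathbf U$ be uniform on the unit ball and independent of $S$. Let category $A$ be the distribution of

$$(SU_1,\ S^2U_2,\ SU_3,\ \dots,\ SU_m).$$

Obtain category $B$ by exchanging the first two coordinates.

The ellipsoids with semi-axes $(s,s^2,s,\dots,s)$ increase strictly with $s$. Let $s(\mathbf x)$ index the one whose surface contains $\mathbf x$, with $s(\mathbf 0)=0$. This function is continuous. If $v_m$ is the volume of the unit ball, then

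$$f_A(\mathbf x)=v_m^{-1}\,E\big[S^{-(m+1)}\,\mathbf 1\{S\ge s(\mathbf x)\}\big].$$

This is a finite, positive, continuous, strictly decreasing function of $s(\mathbf x)$. All moments of $S$ are finite, so both pdfs have the stated properties.

Both means are $\mathbf 0$, and $\Sigma_A=(m+2)^{-1}\operatorname{diag}(1,e^{4\tau^2},1,\dots,1)$. The matrix $\Sigma_B$ has the first two entries exchanged. Hence $Q$ is a positive multiple of $x_2^2-x_1^2$. Accuracy on each category is $P(S|U_2|>|U_1|)$, which tends to 0 as $\tau\to\infty$. The accuracy of the classifier with discriminant $-Q$ tends to 1. ∎

Theorem 2 requires two more lemmas. The first concerns the exponential distribution.

LEMMA A2. *Let $R$ be a polynomial of degree at most $2n-1$ such that $R(0)\le0$ and $\int_0^\infty R(x)x^\alpha e^{-x}\,dx\ge0$. Then $P[R(\xi)\ge0]\ge e^{-z_n}$.*

*Proof.* Write $w(x)=x^\alpha e^{-x}$, and note that $\int_0^\infty w=1$. The following facts are standard (Szegő, 1975, Chaps. 3 and 5). The zeros of $L$ are positive and simple, their average is $n+\alpha$, and $L(0)>0$. Also,

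$$L'=-L_{n-1}^{(\alpha+1)}=-\sum_{k=0}^{n-1}L_k^{(\alpha)},\qquad xL''+(\alpha+1-x)L'+nL=0. \tag{A-2}$$

Setting $x=0$ in the differential equation gives

$$\sum_i \frac1{z_i}=-\frac{L'(0)}{L(0)}=\frac n{\alpha+1}\le n. \tag{A-3}$$

*Part 1: A family of quadrature rules.* For $u>0$, put $p_u=L-uL'$. Its zeros are the solutions of

$$\sum_i\frac1{x-z_i}=\frac1u. \tag{A-4}$$

The left side has negative derivative away from its poles. There is therefore one solution $x_j(u)$ in each interval $(z_j,z_{j+1})$, where $z_{n+1}=\infty$. Each $x_j$ is a smooth, strictly increasing function of $u$, and $x_n$ maps $(0,\infty)$ onto $(z_n,\infty)$.

Choose weights $\lambda_0,\dots,\lambda_n$ by interpolation so that

$$\int_0^\infty r\,w\,dx=\lambda_0r(0)+\sum_{j=1}^n\lambda_j\,r(x_j(u)) \tag{A-5}$$

for all polynomials $r$ of degree at most $n$. Both $L$ and, by Eq. (A-2), $L'$ are orthogonal to polynomials of degree at most $n-2$ with respect to $xw(x)$. Division by $xp_u(x)$ then shows that Eq. (A-5) holds up to degree $2n-1$.

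Taking $r=x[p_u/(x-x_j)]^2$ gives $\lambda_j>0$ for $j\ge1$. Taking $r=p_u$ and using Eq. (A-2) gives $\lambda_0p_u(0)=u$. Since $p_u(0)>0$ by Eq. (A-3), $\lambda_0>0$ as well.

Now apply Eq. (A-5) to $R$. For every $u>0$, at least one $j\ge1$ must satisfy $R(x_j(u))\ge0$. The functions $x_j$ have disjoint ranges, so

$$
\begin{aligned}
P[R(\xi)\ge0]&\ge\sum_{j=1}^n\int_0^\infty\mathbf 1\{R(x_j(u))\ge0\}\,e^{-x_j(u)}x_j'(u)\,du\\
&\ge\int_0^\infty\min_j\big[e^{-x_j(u)}x_j'(u)\big]\,du.
\end{aligned}
$$

If the minimum is always attained at $j=n$, the last integral equals $e^{-z_n}$ and the lemma follows.

*Part 2: The minimum is attained at $j=n$.* Fix $u$. Differentiating the identity $u=L(x_j)/L'(x_j)$ and using Eq. (A-2) gives $1/x_j'(u)=\psi(x_j)$, where

$$\psi(x)=1-u+\frac{u(\alpha+1+nu)}{x}.$$

Let $t=x_n(u)$, let $x=x_j(u)$ for some $j<n$, and put $D=t-x>0$. We must show that $\psi(x)/\psi(t)\le e^D$.

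Differentiating Eq. (A-4) and applying the Cauchy–Schwarz inequality gives

$$\psi(t)=u^2\sum_i(t-z_i)^{-2}\ge1/n .$$

The inequality between the harmonic and arithmetic means of the numbers $t-z_i$ gives $nu\le t-n-\alpha$. Hence $t>n$ and $nu(\alpha+1+nu)\le(t-n)t$. It follows that

$$\frac{\psi(x)}{\psi(t)}=1+\frac{u(\alpha+1+nu)D}{x\,t\,\psi(t)}\le1+\frac{t-n}{x}\,D .$$

By the exponential series, it is enough to prove

$$\frac{t-n}{x}\le1+\frac D2+\frac{D^2}6+\frac{D^3}{24}. \tag{A-6}$$

Suppose $x\ge1$. The left side is at most $(D+x-1)/x$, which is a weighted average of $D$ and 1. Both are at most $1+D/2+D^2/6$, so Eq. (A-6) holds.

Suppose $x<1$. Equation (A-3) gives $1/x<1/z_1\le n$. The left side is thus at most

$$n(t-n)\le t^2/4\le(D+1)^2/4 .$$

The right side of Eq. (A-6) exceeds $(D+1)^2/4$ by $\frac34-\frac{D^2}{12}+\frac{D^3}{24}$. This is positive, because $D^2/12\le1/3$ when $D\le2$ and $D^2/12\le D^3/24$ when $D\ge2$. ∎

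LEMMA A3. *Let $\rho$ be a log-concave pdf on $[0,1]$ that is continuous there and positive on $(0,1)$. If $q$ is a polynomial of degree at most $d$ with $\int q\rho\ge0$, then $\int_{\{q\ge0\}}\rho\ge\gamma_d$.*

*Proof.* The result is trivial for constant $q$. Otherwise, subtracting the mean of $q$ can only shrink the set $\{q\ge0\}$. We may therefore assume that $q$ is nonzero and $\int q\rho=0$.

*Part 1: Making all roots real.* Suppose $q=[(t-a)^2+b^2]\,q_1$ with $b\ne0$. Then $\int q_1\rho$ and $\int(t-a)^2q_1\rho$ have opposite signs or are both zero. By continuity, some $\theta\in[0,\pi/2]$ satisfies

$$\int[\cos\theta+(t-a)\sin\theta]^2\,q_1(t)\,\rho(t)\,dt=0 .$$

Replace the quadratic factor by this square. The mean remains zero, the degree does not increase, and the sign is unchanged at all but at most one point. After finitely many replacements, all roots of $q$ are real.

*Part 2: Cutting the interval.* Let $G(t)=\int_t^1q\rho$. This function vanishes at 0 and 1, and by Rolle's theorem it has finitely many zeros. Cut $[0,1]$ at these zeros. On each piece the conditional pdf is log-concave and $q$ has conditional mean zero. The probability of $\{q\ge0\}$ is a weighted average of its conditional probabilities, so it suffices to treat one piece.

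After rescaling that piece, and reflecting it if necessary, we may assume

$$G(0)=0,\qquad G(t)>0\quad\text{for }0<t<1. \tag{A-7}$$

Then $q$ is negative just to the right of 0 and positive just to the left of 1. The number $k$ of its roots in $(0,1)$, counted with multiplicity, is therefore odd. In particular, $k\le2n-1$. Factor $q$ as

$$q(t)=c\prod_{i=1}^k(t-r_i)\prod_{j=1}^{l}(t+s_j)\prod_h(b_h-t),$$

where $c>0$, $0<r_i<1$, $s_j\ge0$, $b_h\ge1$, and $k+l\le d$.

*Part 3: Transporting the roots.* The function $t\mapsto-\log\int_t^1\rho$ is a strictly increasing map of $[0,1)$ onto $[0,\infty)$. It is convex by Prékopa's theorem. Its inverse $T$ is thus concave and strictly increasing, $T(0)=0$, and $T(\xi)$ has pdf $\rho$. Define $y_i>0$ by $T(y_i)=r_i$, and put

$$R(y)=y^{2n-1-k}\prod_{i=1}^k(y-y_i).$$

Since $k$ is odd, $R(0)\le0$. For $y>0$ other than the $y_i$, we have $y^\alpha R(y)=v(y)\,q(T(y))$, where

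$$v(y)=\frac{y^{d-k-l}}{c}\ \prod_i\frac{y-y_i}{T(y)-T(y_i)}\ \prod_j\frac{y}{T(y)+s_j}\ \prod_h\frac1{b_h-T(y)} .$$

Every factor is positive and nondecreasing in $y$. For the first two products this follows because the chord slopes of a concave function are nonincreasing, as is $s_j/y$.

Each set $\{v>s\}$ is therefore empty or, apart from finitely many points, a half-line $(y_s,\infty)$. The integral of $q(T(y))e^{-y}$ over that half-line is $G(T(y_s))$, which is nonnegative by Eq. (A-7). Since $|R|w$ is integrable, Fubini's theorem gives

$$\int_0^\infty R(y)y^\alpha e^{-y}\,dy=\int_0^\infty\!\int_{\{v>s\}}q(T(y))\,e^{-y}\,dy\,ds\ \ge\ 0 .$$

Lemma A2 now applies. Because $v$ is positive,

$$P[q(T(\xi))\ge0]=P[R(\xi)\ge0]\ge\gamma_d .\qquad∎$$

*Proof of Theorem 2.* The localization lemma is the following statement (Lovász & Simonovits, 1993; Kannan, Lovász, & Simonovits, 1995). Let $g_1$ and $g_2$ be lower semicontinuous integrable functions on $\mathbb R^m$ with positive integrals. Then there are points $\mathbf a,\mathbf b$ and an affine function $\ell\ge0$ on $[0,1]$ such that

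$$\int_0^1\ell(t)^{m-1}g_i((1-t)\mathbf a+t\mathbf b)\,dt>0,\qquad i=1,2 .$$

Suppose Eq. (2) fails. Center $Q$ and add a sufficiently small positive constant. Then

$$EQ(\mathbf X)>0,\qquad P[Q(\mathbf X)\ge0]<\gamma_d .$$

Both inequalities persist when sufficiently small independent spherical normal noise is added to $\mathbf X$. The first persists because moments converge, and the second because $\{Q\ge0\}$ is closed. We may therefore assume that the log-concave pdf $f$ of $\mathbf X$ is continuous and positive everywhere.

The functions $g_1=Qf$ and $g_2=(\gamma_d-\mathbf 1\{Q\ge0\})f$ now satisfy the hypotheses of the localization lemma. Put $q(t)=Q((1-t)\mathbf a+t\mathbf b)$, and let $\rho$ be the pdf on $[0,1]$ proportional to $\ell(t)^{m-1}f((1-t)\mathbf a+t\mathbf b)$. Then $\rho$ is as in Lemma A3, but $\int q\rho>0$ and $\int_{\{q\ge0\}}\rho<\gamma_d$. This is a contradiction.

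For the equality case, $q^*$ has degree $2n-1+\alpha=d$. Its mean $Eq^*(\xi)$ is zero, because $L$ is orthogonal to $L/(x-z_n)$ with respect to $w$. It is positive on $(z_n,\infty)$ and negative almost everywhere on $(0,z_n)$. Hence $P[q^*(\xi)\ge0]=e^{-z_n}$. ∎

*Proof of Theorem 3.* *Part (a).* If $Q$ is identically zero, both accuracies are $1/2$. This exceeds $\gamma_d$, since $z_n\ge n+\alpha\ge1$. Otherwise, ties have probability 0. Equation (1) gives $\{Q\ge E_AQ\}\subseteq\{Q\ge0\}$, so Theorem 2 bounds accuracy on $A$. For category $B$, apply the same argument to $-Q$.

*Part (b).* In category $A$, let the coordinates be independent. Let $x_1$ be exponential, let $x_2$ be uniform on $[z_n-h,z_n]$ with $0<h<1$, and let any others be standard normal. Obtain $B$ by exchanging the first two coordinates. Both pdfs are log-concave.

Use the features $\mathbf F=(q^*(x_1),q^*(x_2))$. The prototypes are $(0,-\delta)$ and $(-\delta,0)$ for some $\delta>0$, so $Q=2\delta[q^*(x_1)-q^*(x_2)]$. Since $q^*(z_n)=0$, accuracy on each category tends to $P[q^*(\xi)>0]=\gamma_d$ as $h\downarrow0$. In contrast, responding $A$ exactly when $x_2\in[z_n-h,z_n]$ has error probability at most $h$.

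*Part (c).* Let $f_A$ be proportional to $\exp(-\kappa x_1-|\mathbf x|^2)$ on the cube. Put

$$Q_0(\mathbf x)=q^*(\kappa x_1)-E_Aq^*(\kappa x_1),\qquad g_h=\tilde f_A\,e^{-hQ_0}/Z_h,$$

where $Z_h$ makes $g_h$ a pdf. Since $\int Q_0\tilde f_A=0$, we have $\log Z_h=O(h^2)$.

Consider pdfs proportional to $f_Ae^{p}$, where $p$ is a polynomial of degree at most $d$ with no constant term. Map the coefficients of $p$ to the moments of orders 1 through $d$. At $p=0$, the Jacobian of this map is the covariance matrix of the monomials, which is nonsingular. The moments of $g_h$ up to order $d$ tend to those of $f_A$. By the inverse function theorem, for small $h$ there is a pdf $f_B\propto f_Ae^{p_h}$ that shares these moments with $g_h$, and $p_h\to0$.

The Hessian of $\log f_A$ is $-2I$, so $f_B$ is log-concave for small $h$. By uniqueness, $\tilde f_B=g_h$. The discriminant is therefore $hQ_0+\log Z_h$, and accuracy on $A$ tends to the probability under $f_A$ that $Q_0>0$. As $\kappa\to\infty$, the variable $\kappa x_1$ converges to $\xi$ in distribution and in all moments. That probability thus tends to $\gamma_d$. ∎

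*Proof of Theorem 4.* Part (a) is Theorem 3(a) with $d=2$.

*Part (b).* Relabel so that $\Sigma_A-\Sigma_B$ is positive semidefinite. The Hessian of $Q$ is $\Sigma_B^{-1}-\Sigma_A^{-1}$, so $Q$ is convex. If $Q$ is constant, it is zero and accuracy is $1/2$. Otherwise, accuracy on $A$ is at least $e^{-2}$ by Theorem 3(a).

The bound on $B$ is a classical argument for increasing failure rates (see Barlow & Proschan, 1965). Draw $\mathbf X$ from $B$, and put $W=-Q(\mathbf X)$ and $\bar F(t)=P(W\ge t)$. The set $\{(\mathbf x,t):-Q(\mathbf x)\ge t\}$ is convex, so $\bar F$ is log-concave by Prékopa's theorem. Since $W$ has no atoms, $\bar F(W)$ is uniform on $(0,1)$. Using $EW\ge0$ and Jensen's inequality,

$$\log\bar F(0)\ge\log\bar F(EW)\ge E\log\bar F(W)=-1 .$$

Hence accuracy on $B$ is at least $e^{-1}$.

*Part (c).* Fix $0\le\theta<1$. Let $\mathbf U$ have pdf proportional to $\exp(-\theta j|\mathbf u|^2)$ on the unit ball of $\mathbb R^{2j}$. This pdf is log-concave and spherically symmetric. The variable $V=j(1-|\mathbf U|^2)$ has pdf proportional to

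$$(1-v/j)^{j-1}e^{\theta v},\qquad0<v<j .$$

This expression tends to $e^{-(1-\theta)v}$ as $j\to\infty$ and is bounded by $e\cdot e^{-(1-\theta)v}$. So $V$ converges in distribution to $\xi'/(1-\theta)$, where $\xi'$ is a standard exponential variable, and $EV\to1/(1-\theta)$.

Let $\mathbf Y_\theta$ be the scalar multiple of $\mathbf U$ with covariance matrix $I$. Then, in distribution,

$$|\mathbf Y_\theta|^2-2j=\frac{2(EV-V)}{1-EV/j}\ \longrightarrow\ \frac{2(1-\xi')}{1-\theta}. \tag{A-8}$$

Fix $0<\delta<1$ and write $\mathbf x=(x_1,\mathbf y)$. Taking $\xi$ independent of the other variables, apply Lemma A1 to

$$\mathbf X_A=(\xi-1,\ \mathbf Y_0),\qquad\mathbf X_B=(\xi-1,\ \mathbf Y_{1-\delta^2}),$$

$$Q_0(\mathbf x)=x_1^2-1+\delta(|\mathbf y|^2-2j).$$

Both vectors are log-concave, with mean $\mathbf 0$ and covariance matrix $I$. The polynomial $Q_0$ is convex and has mean zero. The lemma therefore gives log-concave tasks with ordered covariance matrices. By Eq. (A-8), as $j\to\infty$ the limiting accuracy in Eq. (A-1) tends to

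$$\tfrac12P\big[\xi(\xi-2)+2\delta(1-\xi')>0\big]+\tfrac12P\big[\xi(\xi-2)+2(1-\xi')/\delta<0\big].$$

As $\delta\downarrow0$, this tends to $\frac12P(\xi>2)+\frac12P(\xi'>1)$, which is Eq. (4).

Now consider the rule that responds $A$ exactly when $\big||\mathbf y|^2-2j\big|<1/\delta$. As $h\downarrow0$ and then $j\to\infty$, its error probabilities on $A$ and $B$ tend to $P(2|1-\xi'|\ge1/\delta)$ and $P(2|1-\xi'|<\delta)$. Both vanish as $\delta\downarrow0$. Choosing $\delta$ small, then $j$ large, and then $h$ small proves part (c).

*Part (d).* In both vectors, replace $\xi-1$ by a Laplace variable $X_1$ with mean 0 and variance 1. Both categories are now symmetric, and the term $P(\xi>2)$ becomes $P(X_1^2>1)=e^{-\sqrt2}$. The rest of the argument is unchanged. ∎

## REFERENCES

Arestov, V. V., & Raevskaya, V. Yu. (1997). An extremal problem for algebraic polynomials with zero mean value on an interval. *Mathematical Notes*, **62**, 278–287.

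Arutyunyan, L. M., & Kosov, E. D. (2018). Deviation of polynomials from their expectations and isoperimetry. *Bernoulli*, **24**, 2043–2063.

Ashby, F. G. (1992). Multidimensional models of categorization. In F. G. Ashby (Ed.), *Multidimensional models of perception and cognition* (pp. 449–483). Hillsdale, NJ: Erlbaum.

Ashby, F. G., & Alfonso-Reese, L. A. (1995). Categorization as probability density estimation. *Journal of Mathematical Psychology*, **39**, 216–233.

Babenko, A. G. (1984). An extremal problem for polynomials. *Mathematical Notes*, **35**, 181–186.

Barlow, R. E., & Proschan, F. (1965). *Mathematical theory of reliability*. New York: Wiley.

Barndorff-Nielsen, O. (1978). *Information and exponential families in statistical theory*. Chichester: Wiley.

Bobkov, S. G. (2000). Remarks on the growth of $L^p$-norms of polynomials. In *Geometric aspects of functional analysis* (Lecture Notes in Mathematics, Vol. 1745, pp. 27–35). Berlin: Springer.

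Caplin, A., & Nalebuff, B. (1991). Aggregation and social choice: A mean voter theorem. *Econometrica*, **59**, 1–23.

Carbery, A., & Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, **8**, 233–248.

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A probabilistic theory of pattern recognition*. New York: Springer.

Gärdenfors, P. (2000). *Conceptual spaces: The geometry of thought*. Cambridge, MA: MIT Press.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, **10**, 1257–1261.

Kannan, R., Lovász, L., & Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, **13**, 541–559.

Karlin, S., & Studden, W. J. (1966). *Tchebycheff systems: With applications in analysis and statistics*. New York: Interscience.

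Lachenbruch, P. A., Sneeringer, C., & Revo, L. T. (1973). Robustness of the linear and quadratic discriminant function to certain types of non-normality. *Communications in Statistics*, **1**, 39–56.

Lovász, L., & Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, **4**, 359–412.

Myung, I. J. (1994). Maximum entropy interpretation of decision bound and context models of categorization. *Journal of Mathematical Psychology*, **38**, 335–365.

Nazarov, F., Sodin, M., & Volberg, A. (2003). The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Mathematical Journal*, **14**, 351–366.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, **34**, 335–343.

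Pukelsheim, F. (1994). The three sigma rule. *The American Statistician*, **48**, 88–91.

Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). Providence, RI: American Mathematical Society.

van Zwet, W. R. (1964). *Convex transformations of random variables*. Amsterdam: Mathematisch Centrum.

Zabolotnii, S. (2026). *Closed-form fractional radial links for elliptical Mahalanobis discriminant analysis*. arXiv:2607.06089.
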